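\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ep}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pow}{\text{\rm power}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Limits of Sparsity Information in Large-scale Two-sample $t$ Tests with Unequal Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu (2014) showed that sparsity of two mean vectors can raise the power of multiple two-sample $t$ tests. {\em How large can this gain be?} We answer the question, to first order in the signal size, in two settings. In the first, the large means have random locations, the sample sizes are as in Liu's paper, and the populations have exponential moments, unknown well-conditioned covariances and a dependence graph of bounded degree. We give a variational formula for the minimax power. Under normality no procedure that controls the false discovery proportion can exceed it. An adaptive procedure attains it, with false discovery rate tending to zero uniformly over all mean vectors. Liu's threshold is optimal for independent normal coordinates, but suitable unequal covariances allow an improvement by an arbitrarily large factor. In the second setting the locations are arbitrary, the data are normal with known well-conditioned covariances, the $m$ sample mean differences are independent, and the $m_1$ signals have equal size. A transition then occurs at $\sqrt{mm_1}$ nonzero means. Polynomially above this number, no procedure improves on the worst-case threshold of the Benjamini--Hochberg method. Polynomially below it, we find the largest improvement that the covariances can allow.
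\end{abstract}

\section{Introduction}

Given independent samples from two $m$-dimensional populations with means $\mu_1$ and $\mu_2$, consider the hypotheses
\[
H_{i0}:\ \mu_{i,1}=\mu_{i,2}\quad\text{versus}\quad H_{i1}:\ \mu_{i,1}\neq\mu_{i,2},\qquad 1\le i\le m.
\]
Suppose that $m^{\beta}$ of the null hypotheses are false, each with standardized difference $\theta\sqrt{\log m}$. The method of Benjamini and Hochberg (1995), B-H for short, finds most of these signals when $\theta^2>2(1-\beta)$. Liu (2014) observed that less is needed if $\mu_1$ and $\mu_2$ are themselves sparse. His uncorrelated screening (US) procedure divides the hypotheses according to a weighted sum $S_i$ of the two sample means, chosen to be asymptotically uncorrelated with the $t$ statistic $T_i$. If only $m^\gamma$ null coordinates have large means, and the signals have large $S_i$, then $\theta^2>2(\gamma-\beta)_+$ suffices. Liu allows each coordinate to depend on a bounded number of others. He does not give a lower bound for competing procedures.

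Two lines of work are closest to ours. The first refines the use of the pair $(S_i,T_i)$. The CARS procedure of Cai, Sun and Wang (2019) is asymptotically optimal in a mixture model for independent pairs. The GAP procedure of Xia, Cai and Sun (2020) uses several groups and remains valid under weak dependence. The second line exploits dependence, but assumes sparsity only of $\mu_1-\mu_2$. It multiplies the difference of the sample means by its inverse covariance; see Hall and Jin (2010) and Cai, Liu and Xia (2014) for global tests. Li and Zhong (2017) obtain the corresponding boundary for signal identification, for randomly located signals and possibly unequal covariances. For a single sequence with independent noise, see Arias-Castro and Chen (2017) and Abraham, Castillo and Roquain (2024).

{\em How much power can any procedure extract from the sparsity of both mean vectors?} The answer involves an effect that neither line uses. Let coordinates $i$ and $j$ have correlation $\varrho$ in one population and $-\varrho$ in the other, with equal variances and sample sizes. Then $T_i$ is asymptotically uncorrelated with both $T_j$ and $S_i$, yet it has correlation $\varrho$ with $S_j$. Without sparsity this is useless, since the mean of $S_j$ is unknown. With sparsity that mean is usually zero, and $S_j$ reveals part of the noise in $T_i$. The difficulty is that a nonzero common mean at $j$ can then imitate a signal at $i$.

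We resolve this trade-off in two settings. For random locations and well-conditioned local dependence, each coordinate has an {\em effective signal size} $\Theta_i$, given by an $\ell_0$-penalized least squares problem. Under normality, the minimax power is the fraction of coordinates with $\Theta_i^2>2(1-\beta)$, apart from those asymptotically on the boundary (Theorem \ref{th2}). A neighborhood screening (NS) procedure attains this power without knowing the covariances or the model parameters. Like US, it is valid for mean vectors that are not sparse at all (Theorem \ref{th1}). For every $\beta<\gamma<1$ and every small $\theta>0$, there are populations on which NS has power tending to one while US fails (Corollary \ref{co1}). For arbitrary locations, known well-conditioned normal covariances and independent differences, we show that sparsity can lower the worst-case threshold when $\gamma<(1+\beta)/2$ and cannot when $\gamma>(1+\beta)/2$ (Theorem \ref{th3}). To our knowledge neither boundary has appeared before.

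Several of our tools have precedents. Local $\ell_0$ fits on a graph of strong correlations, and lower bounds from least favorable local configurations, come from Ji and Jin (2012) and Jin, Zhang and Zhang (2014). Removing from the data their projection on one test statistic is Liu's idea for a single coordinate, and is used for whole vectors by Fithian and Lei (2022). The upper bound in Theorem \ref{th3} rests on an uncertainty principle in the spirit of Donoho and Huo (2001). A related square-root barrier for a single regression coefficient is studied by Cai and Guo (2017).

Section 2 defines the NS procedure and Section 3 states the theorems. Section 4 evaluates the boundary in examples, Section 5 discusses what remains open, and Section 6 contains the proofs. We write $\ell=\log m$, and $c,C$ for positive constants that may change between lines. The Euclidean and spectral norms are $|\cdot|_2$ and $\|\cdot\|_{op}$, and $e_i$ is the $i$th unit vector. The vector $z1_B$ agrees with $z$ on the coordinates in $B$ and vanishes elsewhere. All limits are taken as $m\to\infty$.

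\section{Neighborhood screening procedure}

For $a=1,2$, let $\bar X_a$ be the mean of $n_a$ i.i.d.\ copies of $X_a=(X_{1,a},\ldots,X_{m,a})$, and let $\Sigma_a$ be the covariance matrix of $\bar X_a$. Our procedure is invariant under rescaling of the coordinates. We may therefore assume throughout that $\Sigma_1+\Sigma_2$ has unit diagonal. For $z=(z_1,z_2)\in\mathbb R^m\times\mathbb R^m$, put
\[
t_i(z)=z_{i,1}-z_{i,2},\qquad s_i(z)=\frac{\Sigma_{2,ii}z_{i,1}+\Sigma_{1,ii}z_{i,2}}{w_i},\qquad w_i=(\Sigma_{1,ii}\Sigma_{2,ii})^{1/2}.
\]
Then $T_{0i}=t_i(\bar X_1,\bar X_2)$ and $S_{0i}=s_i(\bar X_1,\bar X_2)$ are Liu's test and screening statistics with known variances. They are uncorrelated and have variance one. We work with
\[
Z=(\bar X_1,\bar X_2)/\sqrt\ell\qquad\text{and}\qquad x=(\mu_1,\mu_2)/\sqrt\ell .
\]

{\em Known covariances.} For a set $B$ of coordinates, define
\[
\|z\|_B^2=\sum_{a=1}^2z_{a,B}'(\Sigma_{a,BB})^{-1}z_{a,B}.
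\]
Let $k_b(u)$ be the number of $j$ with $|u_j|>bw_j$. The quantity
\[
D_B(z;\pi,b)=\min_{u\in\mathbb R^B}\Big\{\|z-(u,u)\|_B^2+2\pi k_b(u)\Big\}^{1/2}
\]
measures how hard it is to explain $z$ on $B$ by a common mean vector, when each large entry costs $2\pi$. We omit $B$ when it contains all coordinates, and omit $(\pi,b)$ when they are clear.

Let $i\in B$, $g_i=(\Sigma_1e_i,-\Sigma_2e_i)$ and $P_iz=z-t_i(z)g_i$. In the inner product of $\|\cdot\|_B$ we have $\langle g_i,z\rangle=t_i(z)$. Thus $g_i$ is a unit vector orthogonal to every $(u,u)$, and $P_i$ is the orthogonal projection that removes it. Our screening statistic is
\begin{equation}\label{U}
U_{i,B}=\big\{D_B^2(Z)-T_{0i}^2/\ell\big\}^{1/2}=D_B(P_iZ).
\end{equation}
The vector $P_iZ$ is uncorrelated with $T_{0i}$. For normal data, $U_{i,B}$ is therefore independent of $T_{0i}$, whatever the means are.

{\em Unknown covariances.} Let $\hat\Sigma_a$ be the sample covariance matrix divided by $n_a$, and put
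\[
\hat v_i=\hat\Sigma_{1,ii}+\hat\Sigma_{2,ii},\qquad T_i=T_{0i}/\sqrt{\hat v_i},\qquad \hat w_i=(\hat\Sigma_{1,ii}\hat\Sigma_{2,ii}/\hat v_i)^{1/2}.
\]
Define $\hat D_B$ as above with $\hat\Sigma_a$ and $\hat w_j$, and let $\hat U_{i,B}=\{\hat D_B^2(Z)-T_i^2/\ell\}^{1/2}$. As in (\ref{U}), $\hat U_{i,B}=\hat D_B(Z-t_i(Z)\hat g_i)$, where $\hat g_i=(\hat\Sigma_1e_i,-\hat\Sigma_2e_i)/\hat v_i$.

Take any integers $N=N_m\to\infty$ with $N=o(\log\log m)$, and let $\Lambda=\{0,1/N,\ldots,2\}$. Let $\hat G(y)$ be the graph that joins $j\ne k$ when $\max_a|\hat\Sigma_{a,jk}|\ge y(\hat v_j\hat v_k)^{1/2}$. Write $\hat U_i^-$ and $\hat U_i^+$ for $\hat U_{i,B}$ when $B$ is the ball of radius $N$ around $i$ in $\hat G(3/N)$ and in $\hat G(1/N)$, respectively. Each $\tau=(\pi,b,\lambda)\in\Lambda^3$ gives a family of hypotheses and a slightly enlarged count of it:
\[
\cB_\tau=\{i:\ \hat U_i^-(\pi,b)\ge\lambda\},\qquad \hat m_\tau=\big|\{i:\ \hat U_i^+(\pi,b)\ge\lambda-1/N\}\big|.
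\]
The enlargement absorbs the estimation errors. We charge each hypothesis for the smallest count among the families that contain it:
\[
q_i=e^{-T_i^2/2}\min\{\hat m_\tau:\ i\in\cB_\tau\}.
\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf NS procedure.} Order the scores as $q_{(1)}\le\cdots\le q_{(m)}$ and set $q_{(0)}=0$. Let $\hat k=\max\{k:\ q_{(k)}\le km^{-1/N}\}$, and reject $H_{i0}$ when $q_i\le\hat km^{-1/N}$.
\end{minipage}}
\end{center}
If a matrix to be inverted is singular, nothing is rejected.

\section{Theoretical results}

Let $\cH_0$ and $\cH_1$ index the true and false null hypotheses, and let $m_1=|\cH_1|$. For a rejection set $\cR$, the false discovery proportion, false discovery rate and power are
\[
FDP=\frac{|\cR\cap\cH_0|}{\max(1,|\cR|)},\qquad FDR=\ep[FDP],\qquad \pow=\frac{|\cR\cap\cH_1|}{\max(1,m_1)}.
\]

\subsection{FDR control}

The constants in the following conditions are positive and do not depend on $m$.
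\medskip

\noindent{\bf (C1).} With $\sigma_{i,a}^2$ the variance of $X_{i,a}$, we have $\ep\exp(t_0|X_{i,a}-\mu_{i,a}|/\sigma_{i,a})\le K_1$ for all $i,a$. Also $c_1\le n_1/n_2\le c_2$ and $\min(n_1,n_2)\ge c_3\ell^\zeta$ for some $\zeta>5$.
\medskip

\noindent{\bf (C2).} There is a graph $\cG$ on $\{1,\ldots,m\}$ with degrees at most $K$ such that, in each population, any two disjoint sets of coordinates with no edge between them are independent. The eigenvalues of $\Sigma_1$ and $\Sigma_2$ are at least $c_0$.
\medskip

The moment and sample size requirements in (C1) are Liu's. Condition (C2) is somewhat stronger than his dependence condition: it concerns sets of coordinates, includes the non-null ones, and bounds the eigenvalues. The graph $\cG$ is unknown.

\begin{theorem}\label{th1}
Under (C1) and (C2), the NS procedure satisfies $\sup_{\mu_1,\mu_2\in\mathbb R^m}FDR\to0$.
\end{theorem}

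The FDP of a union is at most the sum of the FDPs. One may thus add the NS rejections to those of US or B-H without changing their asymptotic guarantees.

\subsection{Optimal power for random locations}

Fix $0<\beta<1$, $0\le\gamma\le1$, $\theta>0$, $\kappa\ge0$ and $0\le h\le2$. These play the same roles as in Theorem 3.4 of Liu (2014). Let $\xi_i\sim\text{Bernoulli}(m^{\beta-1})$ and $\eta_i\sim\text{Bernoulli}(m^{\gamma-1})$, $1\le i\le m$, all be independent. Call a joint law of $(\xi,\eta,x)$ with this marginal {\em admissible} if, almost surely,
\[
\begin{array}{ll}
|t_i(x)|\ge\theta\ \text{ and }\ |s_i(x)|\ge\kappa&\text{ when }\xi_i=1,\\
t_i(x)=0&\text{ when }\xi_i=0,\\
|s_i(x)|\le h&\text{ when }\xi_i=\eta_i=0.
\end{array}
\]
So $\xi$ marks the signals and $\eta$ marks the coordinates whose common mean may be large. Only the locations are random: the values may be chosen by an adversary who sees $\xi$ and $\eta$. The sampling errors are independent of $(\xi,\eta,x)$.

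The configurations with a single signal, located at $i$, form the set
\[
\cX_i=\big\{z:\ |t_i(z)|\ge\theta,\ |s_i(z)|\ge\kappa,\ \text{and }t_j(z)=0,\ |s_j(z)|\le h\text{ for }j\ne i\big\}.
\]
Define the effective signal size and the associated fraction of coordinates by
\begin{equation}\label{Theta}
\Theta_i=\inf_{z\in\cX_i}D(z;1-\gamma,h),\qquad F_m(y)=\frac1m\big|\{i:\ \Theta_i^2\ge2(1-\beta)+y\}\big|.
\end{equation}

\begin{theorem}\label{th2}
Assume (C1) and (C2), and let $0<\eps<1$.

(i). Under every sequence of admissible laws, $\pr\big(\pow_{NS}\ge F_m(\eps)-\eps\big)\to1$.

(ii). If the populations are normal, there is a sequence of admissible laws under which every sequence of procedures satisfies
\[
\pr\big(\pow\ge F_m(-\eps)+\eps,\ FDP\le1-\eps\big)\to0 .
\]
The procedures may be randomized and may depend on $\Sigma_1$, $\Sigma_2$ and the law itself.
\end{theorem}

Part (ii) bounds the power of every procedure whose FDP stays away from one with probability tending to one. This is the type of guarantee proved for US. If only $FDR\le\alpha$ is required, the probability of exceeding the bound is at most $\alpha/(1-\eps)+o(1)$.

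\subsection{Optimal power for arbitrary locations}

We now drop both the random locations and the graph. To isolate the value of sparsity, we take $T_{01},\ldots,T_{0m}$ to be independent, so that nothing is gained by decorrelating them.
\medskip

\noindent{\bf (C3).} The populations are normal, with $\Sigma_1=(I+\Delta)/2$ and $\Sigma_2=(I-\Delta)/2$. Here $\Delta$ is a known symmetric matrix with $\|\Delta\|_{op}\le\varrho$, and $0<\varrho<1$ is fixed.
\medskip

Let $\cM$ be the set of all pairs $(\mu_1,\mu_2)$ for which $m^\beta/2\le m_1\le2m^\beta$, every signal has $|\mu_{i,1}-\mu_{i,2}|=\theta\sqrt\ell$, and at most $m^\gamma$ null coordinates have a nonzero mean. For $\gamma\neq(1+\beta)/2$, put
\[
\theta_*^2=\begin{cases}2(1-\beta)(1-\varrho^2),&\gamma<(1+\beta)/2,\\ 2(1-\beta),&\gamma>(1+\beta)/2.\end{cases}
\]

\begin{theorem}\label{th3}
Let $0<\eps<1$.

(i). If $\theta<\theta_*$, then for all covariances satisfying (C3) and every sequence of procedures,
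\[
\inf_{\cM}\pr(\pow\ge\eps,\ FDP\le1-\eps)\to0 .
\]

(ii). For even $m$ there are covariances satisfying (C3) and a procedure, neither depending on $(\beta,\gamma,\theta)$, with the following properties. The FDR is at most $1/N$ for all mean vectors, and whenever $\theta>\theta_*$,
\[
\inf_{\cM}\pr(\pow\ge1-\eps,\ FDP\le\eps)\to1 .
\]
\end{theorem}

The threshold therefore jumps when the number of nonzero means passes $\sqrt{mm_1}$. The reason is that the signals can be concealed by a dense common mean vector of $\ell_1$ norm at most about $\sqrt{mm_1}$. Random rounding turns it into a vector with about that many nonzero entries, and the rounding errors carry almost no information about any one signal.
\medskip

\noindent{\bf Remark.} If each column of $\Delta$ has a bounded number of nonzero entries, the conclusion of (i) holds for all $\theta^2<2(1-\beta)$ as soon as $\gamma>\beta$; see Section 6.3. Together with Model 3 below, this shows that Theorem \ref{th2}(i) does not extend to arbitrary locations.

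\section{Examples and power comparison}

{\bf Model 1: independent coordinates.} Here $\|z\|^2=\sum_j\{t_j(z)^2+s_j(z)^2\}$, so that
\[
\Theta_i^2=\theta^2+\min\{(\kappa-h)_+^2,\ 2(1-\gamma)\}.
\]
The optimal threshold for $\theta^2$ is $\max\{0,\ 2(\gamma-\beta),\ 2(1-\beta)-(\kappa-h)_+^2\}$. Liu assumes $\kappa>h+\sqrt{2(1-\beta)}$, and then this equals his threshold $2(\gamma-\beta)_+$. For independent normal coordinates his threshold cannot be lowered.
\medskip

\noindent{\bf Model 2: exact sparsity with no assumption on the level of the signals.} Take $h=\kappa=0$. For $A\not\ni i$, let $v_{i,A}$ be the residual variance in the linear regression of $T_{0i}$ on $\{T_{0j}:j\ne i\}$ and $\{S_{0j}:j\notin A\cup\{i\}\}$. Minimizing a Mahalanobis norm over some coordinates gives the Mahalanobis norm of the remaining ones. Applying this to $s_j$, $j\in A\cup\{i\}$, gives $\Theta_i^2=\min_A\{\theta^2/v_{i,A}+2(1-\gamma)|A|\}$. Hence $\Theta_i^2>2(1-\beta)$ if and only if
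\begin{equation}\label{m2}
\theta^2>\max_{A\not\ni i}\ 2v_{i,A}\big\{1-\beta-|A|(1-\gamma)\big\}.
\end{equation}
The right side is a convex, piecewise linear function of $\gamma$. It equals
\[
2(1-\beta)\Big\{\frac1{(\Sigma_1^{-1})_{ii}}+\frac1{(\Sigma_2^{-1})_{ii}}\Big\}\quad\text{for }\gamma\le\beta,\qquad
\frac{2(1-\beta)}{((\Sigma_1+\Sigma_2)^{-1})_{ii}}\quad\text{for }\gamma=1 .
\]
The second value is the coordinatewise form of the boundary of Li and Zhong (2017).

For $\gamma<1$, the threshold (\ref{m2}) is strictly below that value unless coordinate $i$ has the same regression coefficients on the other coordinates in both populations. Indeed, only in that case is the best linear predictor of $T_{0i}$ from the other coordinates a function of their differences. In particular, when $\Sigma_1$ and $\Sigma_2$ are proportional, sparsity does not lower the minimax threshold in this model.
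\medskip

\noindent{\bf Model 3: opposite correlations.} Following Huang (2019), let
\[
M_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad M_{k+1}=\begin{pmatrix}M_k&I\\I&-M_k\end{pmatrix}.
\]
For $m$ divisible by $2^K$, let $\Gamma$ be block diagonal with blocks $M_K/\sqrt K$. It is symmetric, has zero diagonal and $K$ nonzero entries $\pm K^{-1/2}$ in each row, and satisfies $\Gamma^2=I$. Take normal populations with $\Sigma_1=(I+\varrho\Gamma)/2$, $\Sigma_2=(I-\varrho\Gamma)/2$ and sample sizes as in (C1). The $T_{0i}$ are independent, the $S_{0i}$ are independent, and each $S_{0i}$ is independent of $T_{0i}$. With $t(z)$ and $s(z)$ the vectors of the $t_j(z)$ and $s_j(z)$,
\[
\|z\|^2=|t(z)|_2^2+\frac{|s(z)-\varrho\Gamma t(z)|_2^2}{1-\varrho^2}.
\]
The minimization in (\ref{Theta}) now separates over $i$ and its $K$ neighbors:
\begin{equation}\label{m3}
\Theta_i^2=\theta^2+\min\Big\{\frac{(\kappa-h)_+^2}{1-\varrho^2},\,2(1-\gamma)\Big\}+K\min\Big\{\frac{(\varrho\theta/\sqrt K-2h)_+^2}{1-\varrho^2},\,2(1-\gamma)\Big\}.
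\end{equation}

\begin{corollary}\label{co1}
Let $0<\beta<\gamma<1$, $0<\theta^2<2(\gamma-\beta)$ and $\kappa\ge0$. There are $K$, $\varrho<1$ and $h>0$ for which Model 3 has the following properties.

(i). Under every sequence of admissible laws, $\pow_{NS}\to1$ in probability.

(ii). Under the admissible law with $t_i(x)=\theta\xi_i$ and $s_i(x)=\kappa\max(\xi_i,\eta_i)$, both B-H and US (with the statistics for unequal variances) satisfy $\pr(\pow\ge\eps,\ FDP\le1-\eps)\to0$ for every $\eps>0$.
\end{corollary}

Since $\kappa$ is arbitrary, the corollary includes cases in which Liu's condition on $\kappa$ holds. A null coordinate needs only one large mean to imitate a signal in the pair $(S_i,T_i)$. To imitate it on the whole neighborhood it needs $K$ more, and such coincidences are much rarer.

\section{Discussion}

The results locate the boundaries on the scale $\sqrt{\log m}$. They do not describe the power when $\Theta_i^2$ tends to $2(1-\beta)$, or the case $\gamma=(1+\beta)/2$ in Theorem \ref{th3}. The lower bounds are proved for normal populations, and a particular non-normal population may allow more power.

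The NS procedure is designed to show that the lower bound is attained. Its level $m^{-1/N}$ and its enlarged counts are conservative, and we have not studied it by simulation. Calibration at a fixed level, perhaps along the lines of Fithian and Lei (2022), would be needed in practice. Finally, Theorem \ref{th3}(ii) uses a known dense covariance matrix. We do not know how much of that gain survives when the matrix must be estimated.

\section{Proof of main results}

In Sections 6.1 and 6.2, let $L=(K+1)^{2N+1}=\ell^{o(1)}$. This bounds the size of any ball of radius $2N+1$ in $\cG$. By (C2), the eigenvalues of $\Sigma_a$ lie in $[c_0,K+1]$. For $y>0$, let $G(y)\subset\cG$ be the graph that joins $j\ne k$ when $\max_a|\Sigma_{a,jk}|\ge y$. Inequalities are asserted for large $m$.

\subsection{Proof of Theorem \ref{th1}}

Let $\cE$ be the event
\[
\max_{a,j,k}|\hat\Sigma_{a,jk}-\Sigma_{a,jk}|\le1/\ell,\qquad \max_i|t_i(Z-x)|\le2 .
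\]
It depends only on the sampling errors. On $\cE$,
\begin{equation}\label{graphs}
G(4/N)\subset\hat G(3/N)\subset G(2/N)\subset\hat G(1/N)\subset\cG .
\end{equation}

\begin{lemma}\label{le1}
(i). For each $B$ with $|B|\le L$, the vector $\sqrt\ell(Z-x)_B$ can be coupled with a centered normal vector of the same covariance so that their Euclidean distance exceeds $1$ with probability at most $m^{-4}$.

(ii). $\pr(\cE)\to1$.
\end{lemma}

\pf We use the following consequence of Zaitsev (1987, Theorem 1.1) and Strassen (1965). A sum of independent centered vectors in $\mathbb R^d$, each of length at most $M$, can be coupled with a centered normal vector of the same covariance so that their distance exceeds a given $r>0$ with probability at most $Cd^{5/2}\exp\{-cr/(d^{5/2}M)\}$. The constants are absolute.

Put $n=n_1+n_2$ and truncate all standardized errors at $y=C\log(mn)$. If $C$ is large, (C1) shows that this alters the sample with probability $O((mn)^{-6})$. It also alters the means and covariances of the standardized errors by $O((mn)^{-6})$. After recentering, the summands of $\sqrt\ell(Z-x)_B$ have length at most $Cy\sqrt{L/n}$. Since $\sqrt n/y\ge c\ell^{3/2}$, the cited bound with $d\le2L$ and $r=1/2$ is $\exp(-\ell^{3/2-o(1)})$ or smaller. Couple the normal vectors with the truncated and the original covariances through their matrix square roots. This step and the recentering add at most $1/2$ to the distance, except with probability $o(m^{-4})$. Part (i) follows.

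Taking $B=\{i\}$ and a union bound gives the second requirement of $\cE$. Products of two truncated errors have bounded variance and are at most $y^2$ in absolute value. By Bernstein's inequality, their average deviates from its mean by $c/\ell$ with probability at most $2\exp[-c'\min\{n/\ell^2,n/(y^2\ell)\}]=o(m^{-3})$. The same holds for averages of the errors. As $\sigma_{j,a}^2/n_a\le1$, a union bound gives the first requirement. \qed

\begin{lemma}\label{le2}
(i). $D_B(z)$ is nondecreasing in $B$, and $|D_B(z)-D_B(z')|\le\|z-z'\|_B$. The same holds for $\hat D_B$ and its norm when the matrices involved are positive definite.

(ii). On $\cE$, for all $|B|\le L$, $\pi,b\in[0,2]$, $z$ and $i\in B\cap\cH_0$,
\[
|\hat D_B(z)-D_B(z)|\le\frac{CL}{\ell}\{1+D_B(z)\},\qquad|\hat U_{i,B}-U_{i,B}|\le\frac{CL}{\ell}(1+U_{i,B}).
\]
\end{lemma}

\pf Restriction to a smaller set increases neither the norm nor the penalty. For each $u$, the function minimized in $D_B$ is 1-Lipschitz in $z$. This proves (i).

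On $\cE$, the ratio of the estimated to the true norm on $B$ is $1+O(L/\ell)$, and $\hat w_j=w_j+O(1/\ell)$. Given $u$, move each entry with $|u_j|\le bw_j$ to the nearest point of $[-b\hat w_j,b\hat w_j]$. This changes $u$ by $O(\sqrt L/\ell)$, and the estimated penalty of the new vector is at most the true penalty of $u$. Together with the same argument in the other direction, this gives the first bound. For $i\in\cH_0$ we have $|t_i(Z)|\le2$ and $\|\hat g_i-g_i\|_B=O(\sqrt L/\ell)$. The second bound now follows from (\ref{U}). \qed

To prove the theorem, fix the means and $\tau=(\pi,b,\lambda)$. For $i\in\cH_0$, let $B_i$ be the ball of radius $N$ around $i$ in $G(2/N)$, and put
\[
U_i=U_{i,B_i},\qquad A_i=\{U_i\ge\lambda-2/(3N)\}.
\]
By (\ref{graphs}) and Lemma \ref{le2}, on $\cE$,
\begin{equation}\label{sand}
i\in\cB_\tau\ \Longrightarrow\ U_i\ge\lambda-\frac1{3N},\qquad\qquad A_i\ \Longrightarrow\ \hat U_i^+\ge\lambda-\frac1N .
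\end{equation}

Apply Lemma \ref{le1} to $B_i$, and let $\tilde U$ and $\tilde T$ be the normal-data versions of $U_i$ and $T_{0i}$. They are independent, and $\pr(e^{-\tilde T^2/2}\le y)\le y$. When the coupling succeeds, $|\tilde U-U_i|\le(c_0\ell)^{-1/2}\le1/(6N)$ and $|\tilde T-T_{0i}|\le\sqrt2$. If also $|T_{0i}|\le2\sqrt\ell$, then $\tilde T^2\ge T_{0i}^2-6\sqrt\ell$. Hence for every $y>0$,
\begin{align}
&\pr\Big(U_i\ge\lambda-\frac1{3N},\ |T_{0i}|\le2\sqrt\ell,\ e^{-T_{0i}^2/2}\le y\Big)\nonumber\\
&\qquad\le\pr\Big(\tilde U\ge\lambda-\frac1{2N}\Big)\min(1,e^{3\sqrt\ell}y)+m^{-4}\ \le\ e^{3\sqrt\ell}y\,\pr(A_i)+2m^{-4}.\label{joint}
\end{align}

Let $R_i$ count the $j\in\cH_0$ at $\cG$-distance greater than $2N+1$ from $i$ for which $A_j$ occurs. By (C2), $R_i$ is independent of the data on $B_i$. On $\cE\cap\{i\in\cB_\tau\}$ we have $\hat m_\tau\ge1+R_i$ by (\ref{sand}), and $T_i^2\le T_{0i}^2+12$. Conditioning on $R_i$ and using (\ref{joint}),
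\[
\pr\big(\cE,\ i\in\cB_\tau,\ \hat m_\tau e^{-T_i^2/2}\le y\big)\le e^{6+3\sqrt\ell}\,y\,\ep\frac{I\{A_i\}}{1+R_i}+2m^{-4}.
\]
For every $i$ we have $\sum_{j\in\cH_0}I\{A_j\}\le L(1+R_i)$, so $\sum_{i\in\cH_0}I\{A_i\}/(1+R_i)\le L$. Summing over $i$ and over the $(2N+1)^3$ values of $\tau$ gives
\[
\sum_{i\in\cH_0}\pr(\cE,\ q_i\le y)\le e^{4\sqrt\ell}y\qquad\text{for all }y\ge1/m .
\]

We finish with a dyadic form of the argument of Benjamini and Yekutieli (2001). The procedure makes exactly $\hat k$ rejections. If $2^r\le\hat k<2^{r+1}$, then
\[
FDP\le2^{-r}\sum_{i\in\cH_0}I\{q_i\le2^{r+1}m^{-1/N}\}.
\]
Therefore $FDR\le\pr(\cE^c)+2(1+\log_2m)\exp(4\sqrt\ell-\ell/N)$. The right side does not depend on the means and tends to zero. \qed

\subsection{Proof of Theorem \ref{th2}}

The first lemma shows that $\Theta_i$ is nearly determined by a bounded neighborhood of $i$.

\begin{lemma}\label{le3}
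For $\eps>0$ there are an integer $r\ge1$ and $y_0>0$, depending only on $\eps,K,c_0$, with the following properties. Let $B_i(s)$ be the ball of radius $s$ around $i$ in $G(y_0)$.

(i). If $\|z\|\le2$, then for every $i$ there is an $s\le r$ with $\|z1_{B_i(s)}\|^2\le\|z\|^2+\eps/2$.

(ii). For $z\in\cX_i$, we have $D_{B_i(r)}^2(z;1-\gamma,h)\ge\min(4,\Theta_i^2-\eps/2)$.
\end{lemma}

\pf Let $0<\eps'<1$. Choose a polynomial $p$, of some degree $k\ge1$, with $|p(t)-1/t|\le\eps'$ on $[c_0/2,K+2]$. Obtain $\tilde\Sigma_a$ from $\Sigma_a$ by deleting the off-diagonal entries outside $G(y_0)$. Then $\|\tilde\Sigma_a-\Sigma_a\|_{op}\le Ky_0$, so $\|p(\tilde\Sigma_a)-\Sigma_a^{-1}\|_{op}\le2\eps'$ for small $y_0$. The entries of $p(\tilde\Sigma_a)$ vanish at graph distance greater than $k$.

We have $|z|_2^2\le4(K+1)$. Consider the shells $B_i(2jk)\setminus B_i(2(j-1)k)$ for $1\le j\le\lceil1/\eps'\rceil$. On one of them, the squared Euclidean length of $z$ is at most $4(K+1)\eps'$. For this $j$, put $s=(2j-1)k$, $z^{\rm in}=z1_{B_i(s)}$ and $z^{\rm out}=z-z^{\rm in}$. Only entries in that shell contribute to $(z_a^{\rm in})'p(\tilde\Sigma_a)z_a^{\rm out}$. Hence $|\langle z^{\rm in},z^{\rm out}\rangle|\le C\eps'$ and $\|z^{\rm in}\|^2\le\|z\|^2+2C\eps'$, where $C$ depends only on $K$ and $c_0$. Taking $\eps'$ small and $r=2k\lceil1/\eps'\rceil$ proves (i).

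For (ii), let $B=B_i(r)$, suppose that $D_B(z)\le2$, and let $u$ attain the minimum. Put $d=(z-(u,u))_B$ and extend it to all coordinates by $\tilde d_a=\Sigma_{a,\cdot B}(\Sigma_{a,BB})^{-1}d_a$. Then $\|\tilde d\|=\|d\|_B\le2$. Let $B'\subset B$ be the ball that (i) provides for $\tilde d$. We have $\tilde d1_{B'}=z1_{B'}-(u1_{B'},u1_{B'})$, where $z1_{B'}\in\cX_i$ and $k_h(u1_{B'})\le k_h(u)$. So $\Theta_i^2\le D_B^2(z)+\eps/2$. \qed

The second lemma reduces both of our lower bounds to statements about single hypotheses.

\begin{lemma}\label{le4}
Suppose that the means are random, with $\cH_1=\{i:\xi_i=1\}$. Let $J$ be a nonrandom set of coordinates. Assume that for some $c>0$, uniformly over $i\in J$ and all $[0,1]$-valued functions $\varphi$ of the data,
\begin{equation}\label{single}
\ep[\varphi\xi_i]\le m^{-c}\,\ep\varphi+o(m^{\beta-1}).
\end{equation}
Then every sequence of procedures satisfies $\pr(\pow\ge1-|J|/m+\eps,\ FDP\le1-\eps)\to0$.
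\end{lemma}

\pf Apply (\ref{single}) to $\varphi_i=I\{i\in\cR,\ |\cR|\le2m^\beta/\eps\}$, averaged over any randomization. Summing gives $\ep\sum_{i\in J}\varphi_i\xi_i=o(m^\beta)$. Now $m_1/m^\beta\to1$ in probability, and $FDP\le1-\eps$ implies $|\cR|\le m_1/\eps$. On that event, therefore, only $o_\pr(m^\beta)$ signals in $J$ are rejected. There are $(1-|J|/m+o_\pr(1))m^\beta$ signals outside $J$. \qed

We will verify (\ref{single}) by a standard likelihood ratio bound. Let $Q_0,Q_1$ be normal laws with a common covariance, whose means are at Mahalanobis distance $d\sqrt\ell$ with $d\le2$. Under $Q_1$, the log likelihood ratio has the normal law with mean $d^2\ell/2$ and variance $d^2\ell$. Hence for each fixed $c>0$, uniformly in $\varphi$ and $d$,
\begin{equation}\label{np}
\ep_{Q_1}\varphi\le m^{d^2/2+c}\,\ep_{Q_0}\varphi+o(1).
\end{equation}
For normal populations with given covariances the sample means are sufficient, so we may regard them as the data.
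\medskip

\noindent{\bf Proof of part (i).} Let $\pi$ be the largest element of $\Lambda$ with $\pi\le1-\gamma$, and let $b$ be the smallest with $b\ge h$. Let $\cN_j$ be the ball of radius $N$ around $j$ in $\cG$.

{\em Step 1: the families are small.} The expected number of $j$ for which $\cN_j$ contains a signal is at most $Lm^\beta$. For any other $j$, taking $u$ to be the true common mean gives
\[
D_{\cN_j}^2(Z)\le\|Z-x\|_{\cN_j}^2+2\pi\sum_{k\in\cN_j}\eta_k .
\]
On $\cE$, the inequality $\hat U_j^+\ge\lambda-1/N$ implies $D_{\cN_j}(Z)\ge\lambda-2/N$, by (\ref{graphs}) and Lemma \ref{le2}. Outside an event of probability $m^{-4}$, Lemma \ref{le1} then gives $Y_j\ge(\lambda-3/N)_+^2$, where
\[
Y_j=\chi^2/\ell+2\pi\sum_{k\in\cN_j}\eta_k
\]
and $\chi^2$ is a chi-squared variable with at most $2L$ degrees of freedom, independent of $\eta$. Moreover,
\[
\ep\,m^{(1-1/N)Y_j/2}\le N^L(1+m^{\gamma-1+\pi})^L\le(2N)^L=m^{o(1)}.
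\]
Thus $\pr\{Y_j\ge(\lambda-3/N)_+^2\}\le m^{-\lambda^2/2+o(1)}$. Sum over $j$, and apply Markov's inequality and a union bound over $\lambda$. With probability tending to one,
\begin{equation}\label{count}
\hat m_{(\pi,b,\lambda)}\le m^{o(1)}\big(m^\beta+m^{1-\lambda^2/2}\big)\qquad\text{for all }\lambda\in\Lambda .
\end{equation}

{\em Step 2: the signals have small scores.} Fix $i$ with $\Theta_i^2\ge2(1-\beta)+\eps$, and condition on $\xi_i=1$. Let $B=B_i(r)$ be as in Lemma \ref{le3}; its size is bounded. With probability $1-o(1)$, every other $j\in B$ has $\xi_j=0$, and also $\eta_j=0$ if $\gamma<1$. For $\gamma<1$ we then have $x1_B\in\cX_i$. For $\gamma=1$, the vector $x1_B$ differs from an element of $\cX_i$ by some $(u,u)$, which does not affect $D_B(\,\cdot\,;0,h)$. In both cases Lemma \ref{le3} gives
\[
D_B^2(x;1-\gamma,h)\ge2(1-\beta)+\eps/2 .
\]

Since $|B|$ is bounded, replacing $(1-\gamma,h)$ by $(\pi,b)$ lowers $D_B$ by $o(1)$. To see this, move the entries of $u$ as in the proof of Lemma \ref{le2}. Also $\ep\|Z-x\|_B^2=2|B|/\ell\to0$. On $\cE$, the ball that defines $\hat U_i^-$ contains $B$, by (\ref{graphs}). Lemma \ref{le2} now shows that with probability $1-o(1)$, uniformly in $i$,
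\[
(\hat U_i^-)^2+T_i^2/\ell\ge2(1-\beta)+\eps/3\qquad\text{and}\qquad T_i^2/\ell\ge\theta^2/2 .
\]
Let $\lambda$ be the largest element of $\Lambda$ with $\lambda\le\hat U_i^-$. Either $\lambda=2$ or $\lambda\ge\hat U_i^--1/N$. In both cases $\lambda^2+T_i^2/\ell\ge2(1-\beta)+\eps/4$. By (\ref{count}),
\[
q_i\le m^{o(1)}\big(m^{\beta-\theta^2/4}+m^{\beta-\eps/8}\big)\le m^{\beta-c}.
\]

{\em Step 3.} By Step 2 and Markov's inequality, the number $R$ of signals with $q_i\le m^{\beta-c}$ is at least $\{F_m(\eps)-o_\pr(1)\}m^\beta$. There is nothing to prove when $F_m(\eps)\le\eps$. Otherwise $Rm^{-1/N}\ge m^{\beta-c}$ with probability tending to one. Then $\hat k\ge R$, and all these signals are rejected. \qed

\noindent{\bf Proof of part (ii).} Let $J=\{i:\Theta_i^2<2(1-\beta)-\eps\}$, so that $1-|J|/m=F_m(-\eps)$. For $i\in J$, take a near minimizer in (\ref{Theta}) and cut it off by Lemma \ref{le3}(i). This gives $z^{(i)}\in\cX_i$ and $u^{(i)}$, both supported within $\cG$-distance $r$ of $i$, with
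\begin{equation}\label{decoy}
d_i^2+2(1-\gamma)|C_i|\le2(1-\beta)-\eps/2 .
\end{equation}
Here $d_i=\|z^{(i)}-(u^{(i)},u^{(i)})\|$ and $C_i=\{j:|u^{(i)}_j|>hw_j\}$. For $i\notin J$, take any $z^{(i)}\in\cX_i$ supported on $\{i\}$, with $u^{(i)}=0$ and $C_i=\emptyset$.

We plant the null configurations $(u^{(i)},u^{(i)})$ as decoys. Draw independent marks $\omega_i\sim\text{Bernoulli}(1/\ell)$. Call $i$ a {\em site} if $\xi_i=1$ or $\omega_i=1$. Call it {\em isolated} if no other site lies within $\cG$-distance $2r$. Let $x$ be the sum, over all sites $i$, of the contributions
\[
\begin{array}{ll}
z^{(i)}&\text{ if $\xi_i=1$ and $i$ is isolated},\\
z^{(i)}1_{\{i\}}&\text{ if $\xi_i=1$ and $i$ is not isolated},\\
(u^{(i)},u^{(i)})&\text{ if $\xi_i=0$, $i$ is isolated, and $\eta_j=1$ for all $j\in C_i$},\\
0&\text{ otherwise}.
\end{array}
\]
The contributions have disjoint supports, and each respects the constraints of Section 3.2. So this law is admissible.

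Fix $i\in J$. Let $E_1$ and $E_0$ be the events that $i$ is a site of the first and of the third kind, respectively. Then $\pr(\xi_i=1,E_1^c)=o(m^{\beta-1})$ and
\[
\pr(E_1)/\pr(E_0)\le2\ell\,m^{\beta-1+(1-\gamma)|C_i|}.
\]
On either event, the other contributions depend only on $(\xi_j,\omega_j)$ at distance greater than $2r$ from $i$, and on $\eta_j$ at distance greater than $r$. Their sum thus has the same conditional law given $E_0$ as given $E_1$. Conditioning on this sum and applying (\ref{np}),
\[
\ep[\varphi\mid E_1]\le m^{d_i^2/2+\eps/8}\,\ep[\varphi\mid E_0]+o(1).
\]
By (\ref{decoy}), it follows that $\ep[\varphi\xi_i]\le2\ell m^{-\eps/8}\ep\varphi+o(m^{\beta-1})$. Lemma \ref{le4} completes the proof. \qed

\subsection{Proof of Theorem \ref{th3}}

Put $\delta=\mu_1-\mu_2$, $\psi=\mu_1+\mu_2$ and $\sigma^2=1-\varrho^2$. Under (C3), the sample means are equivalent to the independent vectors
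\begin{equation}\label{TV}
T_0=\bar X_1-\bar X_2\sim N(\delta,I),\qquad V=\bar X_1+\bar X_2-\Delta T_0\sim N(\psi-\Delta\delta,\ I-\Delta^2).
\end{equation}

\noindent{\bf Proof of part (i).} Let $\delta=\theta\sqrt\ell\,\xi$. We choose $\psi$ so that the means lie in $\cM$ with probability tending to one and (\ref{single}) holds for all $i$. By Lemma \ref{le4}, the probability in the theorem then tends to zero on average over this prior, and hence so does its infimum over $\cM$.

If $\gamma<(1+\beta)/2$, take $\psi=0$. Changing $\xi_i$ moves the mean in (\ref{TV}) by squared Mahalanobis distance
\[
\theta^2\ell\,\big\{1+e_i'\Delta(I-\Delta^2)^{-1}\Delta e_i\big\}\le\theta^2\ell/\sigma^2 .
\]
Since $\theta^2/\sigma^2<2(1-\beta)$, we obtain (\ref{single}) by applying (\ref{np}) conditionally on $(\xi_j)_{j\ne i}$.

If $\gamma>(1+\beta)/2$, put $y=\Delta\delta$. Write $y_j=(k_j+f_j)/\ell$, with $k_j$ an integer and $0\le f_j<1$. Independently over $j$, let $\psi_j=(k_j+1)/\ell$ with probability $f_j$, and $\psi_j=k_j/\ell$ otherwise. Then $\pr(\psi_j\ne0\mid\xi)\le\ell|y_j|$, so
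\[
\ep\big|\{j:\psi_j\ne0\}\big|\le\ell\sqrt m\,\ep|y|_2\le\theta\ell^{3/2}m^{(1+\beta)/2}=o(m^\gamma).
\]
Thus the means lie in $\cM$ with probability tending to one.

Since $I-\Delta^2\succeq\sigma^2I$, the vector $V$ can be generated by adding independent noise to $V^*\sim N(\psi-y,\sigma^2I)$. It is enough to prove (\ref{single}) for functions of $(T_0,V^*)$. Given $\xi$, the entries $V_j^*$ are independent of each other and of $T_0$. They have densities $\nu_{y_j}$, where for $v=(k+f)/\ell$,
\[
\nu_v(t)=(1-f)\,\phi\big(t+f/\ell\big)+f\,\phi\big(t+(f-1)/\ell\big),
\]
and $\phi$ is the $N(0,\sigma^2)$ density. The map $v\mapsto\nu_v(t)$ is continuous. Between lattice points its derivative is
\[
(1-f)\phi'\big(t+f/\ell\big)+f\phi'\big(t+(f-1)/\ell\big)-\ell\big\{\phi\big(t+f/\ell\big)-\phi\big(t+(f-1)/\ell\big)\big\}.
\]
By the mean value theorem, this is at most $\ell^{-1}\sup_{|s|\le1}|\phi''(t+s)|$ in absolute value. Also $\nu_v(t)\ge\inf_{|s|\le1}\phi(t+s)$. The Fisher information of the family $\nu_v$ is therefore at most $C/\ell^2$. Integrating the derivative of $\sqrt{\nu_v}$ in $v$ gives
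\[
\int\big(\sqrt{\nu_v}-\sqrt{\nu_{v'}}\big)^2\,dt\le C(v-v')^2/\ell^2 .
\]

Changing $\xi_i$ changes $y$ by a vector of squared length at most $\theta^2\ell$. Squared Hellinger distance is subadditive over products, so the law of $V^*$ changes by $O(\ell^{-1/2})$ in total variation. Applying (\ref{np}) to $T_0$ alone, we get
\[
\ep\big[\varphi\mid\xi_i=1,(\xi_j)_{j\ne i}\big]\le m^{\theta^2/2+c}\,\ep\big[\varphi\mid\xi_i=0,(\xi_j)_{j\ne i}\big]+o(1),
\]
uniformly. Since $\theta^2<2(1-\beta)$, taking $c$ small gives (\ref{single}).

For the Remark, take $\psi=\Delta\delta$. It has $O(m_1)$ nonzero entries, and the law of $V$ does not depend on $\xi$. So the last display again holds. \qed

\noindent{\bf Proof of part (ii).} We first find a symmetric orthogonal matrix $\Gamma$ with
\begin{equation}\label{up}
\|\Gamma_{BA}\|_{op}^2\le C(|A|+|B|)\,\ell/m\qquad\text{for all sets }A,B .
\end{equation}
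Let $O$ be a uniformly distributed orthogonal matrix of order $m/2$. For fixed unit vectors $u,v$, the spherical cap bound gives $\pr(|u'Ov|>t)\le2e^{-mt^2/4}$. There are at most $m^k$ submatrices with $k$ rows and columns in total. The norm of each is at most twice the maximum of $|u'Ov|$ over at most $9^k$ pairs from two $1/4$-nets. Take $t^2=Ck\ell/m$ with $C$ large. The failure probabilities then sum over $k$ to less than one, so some $O$ satisfies all these bounds. For this $O$, put
\[
\Gamma=\begin{pmatrix}0&O\\O'&0\end{pmatrix},\qquad\Delta=\varrho\Gamma .
\]

Let $\tilde V$ be $V$ with each entry clipped to $[-\ell,\ell]$, and let $W=\Gamma\tilde V/\sigma$. For each $\lambda\in\Lambda$, apply B-H at level $1/\{N(2N+1)\}$ to the two-sided normal $p$-values of $T_{0i}$ in the family $\{i:|W_i|\ge\lambda\sqrt\ell\}$. Reject the union. Given $V$, the $p$-values are independent and the null ones are uniform. So each of the $2N+1$ applications controls the FDR at its level (Benjamini and Hochberg, 1995), and the union has $FDR\le1/N$. In particular, $FDP\to0$ in probability, uniformly.

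Now let the means lie in $\cM$. The following estimates are uniform over $\cM$. All but $o_\pr(m_1)$ signals have $p$-values at most $m^{-\theta^2/2+o(1)}$. If $\theta^2>2(1-\beta)$, they are all rejected in the family with $\lambda=0$. It remains to treat $\gamma<(1+\beta)/2$ and $\theta^2>2(1-\beta)\sigma^2$.

Write $V=\psi-\varrho\Gamma\delta+\sigma Y$, where $Y\sim N(0,I)$, and define $d$ by $\tilde V=-\varrho\Gamma\delta+\sigma Y+d$. With probability tending to one, $\max_j|Y_j|\le\ell/2$. On this event $d$ is supported on
\[
A=\{j:\psi_j\ne0\}\cup\{j:|(\Gamma\delta)_j|>\ell/2\},
\]
and $|d_j|\le2\ell+|(\Gamma\delta)_j|$. Put $k=m^{\max(\beta,\gamma)}$. Since $|\Gamma\delta|_2^2=m_1\theta^2\ell$, we have $|A|\le Ck$ and $|d|_2^2\le Ck\ell^2$.

Let $B=\{i:|(\Gamma d)_i|>1\}$. Orthogonality gives $|B|\le Ck\ell^2$. Inserting this into (\ref{up}) improves it to
\[
|B|\le\|\Gamma_{BA}\|_{op}^2\,|d|_2^2\le Ck^2\ell^5/m=o(m^\beta).
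\]
For $i\notin B$,
\[
W_i=-\varrho\delta_i/\sigma+(\Gamma Y)_i+O(1),\qquad\text{where }\Gamma Y\sim N(0,I).
\]

Choose a constant $0\le\lambda_0<\min(2,\varrho\theta/\sigma)$ with $\lambda_0^2+\theta^2>2(1-\beta)$, and let $\lambda\in\Lambda$ tend to $\lambda_0$. The corresponding family contains all but $o_\pr(m_1)$ signals. With probability tending to one, it has at most $3m^\beta+m^{1-\lambda_0^2/2+o(1)}$ members. Its size times $m^{-\theta^2/2+o(1)}$ is then at most $m^{\beta-c}$. So B-H on this family rejects all but $o_\pr(m_1)$ signals. \qed

\subsection{Proof of Corollary \ref{co1}}

Take $K\ge(1-\beta)/(1-\gamma)$ and $h=\theta/(4\sqrt K)$. For $\varrho$ close to one, the last minimum in (\ref{m3}) equals $2(1-\gamma)$. Then $\Theta_i^2\ge\theta^2+2(1-\beta)$ for all $i$, and (i) follows from Theorem \ref{th2}.

For (ii), note that the rejection set of B-H or US is a union of at most three sets $\{i:S_i\in\mathcal I,\ |T_i|\ge t\}$. Here $S_i$ is the Studentized form of $S_{0i}$, and the interval $\mathcal I$ and the number $t$ depend on the data. The largest sample mean in absolute value is $O_\pr(\sqrt\ell)$. By Lemma \ref{le1}(ii), therefore,
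\[
\max_i\big(|S_i-S_{0i}|+|T_i-T_{0i}|\big)=o_\pr(1).
\]
Fix $\theta'$ with $\theta<\theta'<\sqrt{2(\gamma-\beta)}$. Divide the line into finitely many intervals, called cells, each of standard normal measure in $(0,\eps/20]$. The statements below hold outside an event of vanishing probability.

If $\pow\ge\eps$, one of the three sets contains at least $\eps m_1/3$ signals. For this set, $t\le\theta'\sqrt\ell-1$. By the Glivenko--Cantelli theorem applied to the signals, $\mathcal I-\kappa\sqrt\ell$ has standard normal measure at least $\eps/4$. It thus contains three consecutive cells. Let $\mathcal I_0$ be the middle one. Then every $i$ with
\[
\xi_i=0,\qquad\eta_i=1,\qquad S_{0i}-\kappa\sqrt\ell\in\mathcal I_0,\qquad|T_{0i}|\ge\theta'\sqrt\ell
\]
is falsely rejected. For each fixed cell, the number of such $i$ has conditional mean $m^{\gamma-\theta'^2/2+o(1)}$ given $(\xi,\eta)$. Its conditional variance is at most $K+1$ times this mean. By Chebyshev's inequality, the number exceeds $m^{\beta+c}$ for every cell. Hence $FDP>1-\eps$. \qed

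\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. {\em Ann. Statist.} 52. arXiv:2109.13601.
\item Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. {\em Electron. J. Stat.} 11. arXiv:1604.07520.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. {\em J. R. Stat. Soc. B} 57.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. {\em Ann. Statist.} 29.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. {\em Ann. Statist.} 45.
\item Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. {\em J. R. Stat. Soc. B} 76.
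\item Cai, T. T., Sun, W. and Wang, W. (2019). Covariate-assisted ranking and screening for large-scale two-sample inference. {\em J. R. Stat. Soc. B} 81.
\item Donoho, D. L. and Huo, X. (2001). Uncertainty principles and ideal atomic decomposition. {\em IEEE Trans. Inform. Theory} 47.
\item Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. {\em Ann. Statist.} 50.
\item Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. {\em Ann. Statist.} 38.
\item Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. {\em Ann. of Math.} 190.
\item Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. {\em Ann. Statist.} 40.
\item Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. {\em J. Mach. Learn. Res.} 15. arXiv:1204.6452.
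\item Li, J. and Zhong, P.-S. (2017). A rate optimal procedure for recovering sparse differences between high-dimensional means under dependence. {\em Ann. Statist.} 45. Preprint version: arXiv:1410.2839.
\item Liu, W. (2014). Incorporation of sparsity information in large-scale multiple two-sample $t$ tests. arXiv:1410.4282.
\item Strassen, V. (1965). The existence of probability measures with given marginals. {\em Ann. Math. Statist.} 36.
\item Xia, Y., Cai, T. T. and Sun, W. (2020). GAP: a general framework for information pooling in two-sample sparse inference. {\em J. Amer. Statist. Assoc.} 115.
\item Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. {\em Probab. Theory Related Fields} 74.
\end{list}

\end{document}
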